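# No Efficient Bounded Real Lemma in Two Dimensions: Size Lower Bounds for LMI Descriptions of Lipschitz-Bounded Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-bounded convolutional neural networks can be designed by imposing a linear matrix inequality (LMI) on each kernel. For 1-D convolutions the bounded real lemma provides an exact LMI, whereas the known LMIs for 2-D convolutions are only sufficient. We show that this gap cannot be closed, and that it cannot even be made small at low cost. Consider $3\times3$ kernels with 64 channels, and any LMI that is affine in the kernel and in arbitrarily many auxiliary variables. If it certifies the Lipschitz constant up to a small relative error $\varepsilon$, then its size is at least $\varepsilon^{-1/700}$. Frequency gridding achieves size $O(\varepsilon^{-1/2})$, so the optimal size is exponential in the number of accurate digits. To our knowledge, this is the first polynomial lower bound for the semidefinite approximation of a fixed convex semialgebraic set. We also show that the Roesser LMI underlying LipKernel loses a factor of exactly $\sqrt{k}$ on worst-case $k\times k$ kernels, and that sum-of-squares certificates of degree $N$ have a relative error of order at least $N^{-2}$.

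## 1 Introduction

A bound on the Lipschitz constant of a neural network limits its sensitivity to adversarial inputs and permits small-gain arguments in feedback loops. Methods from robust control express such bounds as LMIs (Fazlyab et al., 2019). These can be imposed during training (Pauli et al., 2021) or satisfied by construction through a direct parameterization (Wang and Manchester, 2023).

For convolutional neural networks (CNNs), the LMI should not grow with the image. Gramlich et al. (2023) achieve this by treating a convolution as a 2-D system of Roesser type. Pauli, Wang, Manchester and Allgöwer (2024) build the LipKernel parameterization on the resulting layer-wise LMIs, which yields finite kernels and fast inference. Its expressivity is limited by the set of kernels that the LMI admits. This raises the question of whether a better realization, storage function or multiplier would admit all Lipschitz-bounded kernels, as the bounded real lemma does in 1-D.

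The question has a long history in multidimensional systems theory. Block-diagonal Lyapunov matrices are conservative (Anderson et al., 1986). Nonconservative tests exist for the analysis of a given system, but in them the system data multiply the unknowns (Chesi and Middleton, 2014; Chesi, 2024). Conditions that are convex in the filter coefficients, as needed for synthesis, come from sums of squares (Dumitrescu, 2007). In two variables such a certificate always exists (Dritschel et al., 2026), but its degree depends on the filter. The result is a hierarchy of LMIs rather than a single one.

Scheiderer (2018) proved that some convex semialgebraic sets have no exact LMI description, among them the cone of nonnegative bivariate sextics. Fawzi (2021) proved the same for separable quantum states. Such results leave open the question that matters for computation, because a set without an exact description may have very small approximate ones. For example, the second-order cone has polyhedral approximations of size $O(\log(1/\varepsilon))$ (Ben-Tal and Nemirovski, 2001), and the logarithm has even smaller semidefinite ones (Fawzi et al., 2019). The known lower bounds for approximate semidefinite descriptions let the dimension of the set grow (Lee et al., 2015; Harrow et al., 2019).

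In this work, we fix one standard convolutional layer and prove that every LMI description of accuracy $\varepsilon$ has size at least a fixed power of $1/\varepsilon$. From Scheiderer and Fawzi we take the idea of translating a form that is not a sum of squares to a point where the certificate is smooth. They obtain smoothness from a semialgebraic selection, whose degree can be exponential in the size of the LMI. Our main technical contribution is to obtain smoothness at polynomial cost. We first average the certificate over random subspaces of the channel space. We then dominate it by the inverse of a polynomial Gramian, whose Cholesky factor has low degree.

Section 2 states the problem and the main theorem. Section 3 analyzes the Roesser LMI and frequency gridding. Section 4 proves the lower bound, and Section 5 treats layers with few channels.

**Notation:** For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $^*$ the conjugate transpose. The real positive semidefinite $n\times n$ matrices form $\mathbb S^n_+$, and $\mathbb T$ is the unit circle. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. Derivatives, cubes and polynomials on $\mathbb C^n$ refer to these real coordinates. The symbols $\lesssim$ and $O(\cdot)$ in proofs hide absolute constants, which never depend on the LMI.

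## 2 Problem Statement and Convolutional Layers

### 2.1 Convolutional layers

A kernel of size $k_1\times k_2$ consists of matrices $K[t_1,t_2]\in\mathbb R^{c\times c_-}$, $0\le t_j<k_j$. The smallest Lipschitz bound for $u\mapsto K*u+b$ that holds for all image sizes is

$$\|K\|:=\max_{z\in\mathbb T^2}\|K(z)\|,\qquad K(z)=\sum_{t_1,t_2}K[t_1,t_2]\,z_1^{t_1}z_2^{t_2}.$$

This is also the smallest bias-independent bound for the layer followed by a ReLU, since a large bias makes that layer affine near $u=0$.

We use three linear maps between kernel spaces that preserve this norm.

- *Padding* adds zero taps or zero channels.
- *Realification* replaces each tap $K_r+iK_i$ of a complex kernel by $\begin{bmatrix}K_r&-K_i\\K_i&K_r\end{bmatrix}$. The new transfer function is unitarily equivalent to $\operatorname{diag}\big(K(z),\overline{K(\bar z)}\big)$.
- *Regrouping* treats each $2\times2$ block of pixels as one pixel. It turns a $3\times3$ kernel into a $2\times2$ kernel with four times as many channels.

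### 2.2 Problem statement

**Definition 1.** An *LMI of size $s$* is a constraint $\mathcal G(K,\nu)\succeq0$, where $\mathcal G$ is an affine map from the kernel $K$ and any number of auxiliary variables $\nu$ to the real symmetric $s\times s$ matrices. It *admits* $K$ if it holds for some $\nu$. For $0\le\varepsilon\le1/2$, it is *$\varepsilon$-accurate* if

$$\|K\|\le1-\varepsilon\ \Longrightarrow\ K\text{ is admitted}\ \Longrightarrow\ \|K\|\le1 .$$

A $0$-accurate LMI is *exact*.

Several constraints count as one block-diagonal LMI. No structure is assumed, so $\nu$ may contain storage matrices, multipliers, Gram matrices or variables without any system-theoretic meaning.

**Problem 2.** For fixed kernel size and channel numbers, determine how the smallest size $s(\varepsilon)$ of an $\varepsilon$-accurate LMI grows as $\varepsilon\to0$.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $k_1,k_2\ge3$ and $c,c_-\ge64$, or let $k_1,k_2\ge2$ and $c,c_-\ge256$. Then for all $0<\varepsilon\le\varepsilon_0$,*

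$$\varepsilon^{-1/700}\ \le\ s(\varepsilon)\ \le\ 2(ck_1+c_-)\Big\lceil \frac{\pi k_2}{\sqrt{2\varepsilon}}\Big\rceil .$$

*In contrast, if $k_1=1$ or $k_2=1$, there is an exact LMI of size $ck_1+c_-k_2$.*

The same bounds hold for dissipativity with fixed gain matrices $X=L^\top L\succ0$ and $X_-=L_-^\top L_-\succ0$, as one sees by replacing $K$ with $LKL_-^{-1}$. They also limit every direct parameterization whose kernels satisfy an LMI in the sense of Definition 1.

## 3 Analysis of Existing LMI Conditions

### 3.1 The Roesser LMI

Let $\boldsymbol K$ be the block matrix with blocks $K[k_1-i,k_2-j]$, $1\le i\le k_1$, $1\le j\le k_2$. For a symmetric matrix $T$, put $M(T)=\operatorname{diag}(T,I)-\operatorname{diag}(0,T)$, where $I$ and $0$ have the size of one channel block. Consider

$$\begin{bmatrix}M(T_1)&\boldsymbol K\\ \boldsymbol K^\top&M(T_2)\end{bmatrix}\succeq0. \tag{1}$$

Up to strictness of the storage matrices, this is the convolutional LMI of Pauli et al. (2024) with $X=X_-=\Lambda=I$. Indeed, with $v=(x_2,u)$, their dissipation inequality reads

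$$\Big|\begin{bmatrix}0\\x_1\end{bmatrix}+\boldsymbol Kv\Big|^2_{\operatorname{diag}(P_1,I)}\le x_1^\top P_1x_1+v^\top M(P_2)v .$$

Two Schur complements turn it into (1) with $T_1=P_1^{-1}$ and $T_2=P_2$.

**Theorem 4.** *Let $k=\min(k_1,k_2)$. The LMI (1) admits only kernels with $\|K\|\le1$, and it admits all kernels with $\|K\|\le1/\sqrt k$. If $c,c_-\ge2k$, the constant $1/\sqrt k$ cannot be increased.*

*Proof.* Let $\Psi_j$ be the block column with entries $z_j^{k_j-1}I,\dots,z_jI,I$, so that $K(z)=\Psi_1^\top\boldsymbol K\Psi_2$. By telescoping along block diagonals, a real symmetric matrix $M$ has the form $M(T)$ if and only if $\Psi_j^*M\Psi_j=I$ on $\mathbb T$. A congruence of (1) with $\operatorname{diag}(\overline{\Psi}_1,\Psi_2)$ therefore gives $\|K(z)\|\le1$.

Next, let $\|K\|^2\le1/k$. By symmetry we may assume $k=k_1$. The matrix $\Psi_2^*\boldsymbol K^\top\boldsymbol K\Psi_2$ is the mean of $K(z)^*K(z)$ over $z_1$, so it is at most $I/k$. The matrix Fejér–Riesz theorem provides a real $W\succeq0$ with $I-k\Psi_2^*\boldsymbol K^\top\boldsymbol K\Psi_2=\Psi_2^*W\Psi_2$. Then $M(T_1)=I/k$ and $M(T_2)=k\boldsymbol K^\top\boldsymbol K+W$ satisfy (1).

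For sharpness, take the complex kernel

$$K(z)_{pq}=k^{-1/2}e^{2\pi ipq/k}z_1^qz_2^p,\qquad 0\le p,q<k,$$

which is unitary on $\mathbb T^2$. Its matrix $\boldsymbol K$ has $k^2$ nonzero entries of modulus $k^{-1/2}$, lying in distinct rows and columns. After realification, $\boldsymbol K$ thus has nuclear norm $2k^{3/2}$.

Restricted to the $2k$ active channels, each diagonal block of (1) has trace $2k$. The nuclear norm of the off-diagonal block is at most half the total trace. Hence $\gamma K$ is admitted only if $\gamma\le k^{-1/2}$. ∎

The case $k=1$ is the classical bounded real lemma and gives the last claim of Theorem 3.

### 3.2 Frequency gridding

The upper bound in Theorem 3 follows from a standard argument. Let $N=\lceil\pi k_2/\sqrt{2\varepsilon}\rceil$. At each $N$-th root of unity $z_2$, impose $\|K(\cdot,z_2)\|\le1-\varepsilon$. After realification, each of these 1-D conditions is an LMI of size $2(ck_1+c_-)$.

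Suppose that all of them hold. Choose $z_1$ and unit vectors $\xi,\xi'$ such that $\varphi(\theta)=\operatorname{Re}\,\xi^*K(z_1,e^{i\theta})\xi'$ has maximum $\|K\|$. Bernstein's inequality gives $|\varphi''|\le k_2^2\|K\|$. At the grid point nearest to the maximizer,

$$1-\varepsilon\ \ge\ \varphi\ \ge\ \Big(1-\frac{\pi^2k_2^2}{2N^2}\Big)\|K\|\ \ge\ (1-\varepsilon)\|K\| .$$

Thus $\|K\|\le1$, and the combined LMI is $\varepsilon$-accurate.

## 4 Lower Bound for Arbitrary LMIs

Composing an LMI with a norm-preserving linear map changes neither its size nor its accuracy. By Section 2.1, it suffices to treat complex $3\times3$ kernels with 32 input and output channels.

We first introduce a nonnegative form that no smooth sum of squares can imitate at small scales (Section 4.1). An accurate LMI factorizes all translates of this form, but the factors may be very rough (Section 4.2). Sections 4.3 and 4.4 provide two smoothing tools, which Section 4.5 combines.

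### 4.1 A local obstruction

The matrices

$$S_1=\begin{bmatrix}i&0\\0&-i\end{bmatrix},\qquad S_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$

are skew-Hermitian and unitary, and they anticommute. For $u\in\mathbb R^2$, $\zeta\in\mathbb C^4$ and $0<\delta\le1/2$, define

$$V_\delta(u)=\begin{bmatrix}u_1I+\delta S_1\\u_2I+\delta S_2\end{bmatrix},\qquad F_\delta(u)=(|u|^2+2\delta^2)I-V_\delta(u)V_\delta(u)^*,$$

and $f_\delta(u,\zeta)=\zeta^*F_\delta(u)\zeta$. Since $V_\delta^*V_\delta=(|u|^2+2\delta^2)I$, we have $F_\delta\succeq0$ and

$$f_\delta(u,V_\delta(u)t)=0\quad\text{for all }t\in\mathbb C^2, \tag{2}$$

$$f_\delta(0,\zeta)=2\delta^2|\zeta|^2\quad\text{for all }\zeta\in\mathcal N:=\ker\begin{bmatrix}S_1&S_2\end{bmatrix}. \tag{3}$$

Moreover, $V_{\lambda\delta}(\lambda u)=\lambda V_\delta(u)$.

The inequality $f_\delta\ge0$ is an instance of the quaternionic Cauchy–Schwarz inequality, which is known not to be a sum of squares (see Ge and Tang, 2023). The pair of noncommuting linear polynomials in $V_\delta$ goes back to Ojanguren and Sridharan (1971). We need a robust local form of this obstruction.

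**Lemma 5 (Local obstruction).** *Let $0<\rho\le1/2$. Let $g$ be a $C^{99}$ map from the closed unit ball of $\mathbb R^2\times\mathbb C^4$ to a Euclidean space of any dimension, with all derivatives of order $0,\dots,99$ bounded by $\Gamma$. Suppose that $h(u,t)=g(u,V_\rho(u)t)$ satisfies*

$$\int_{|u|\le1/2}\int_{|t|\le1}|h(u,t)|^2\,dt\,du\le\Gamma^2\rho^{17/2}.$$

*Then $|g(0,\zeta)|\lesssim\Gamma\rho^4$ for all $|\zeta|\le\rho^2$.*

*Proof.* We may take $\Gamma=1$. The derivatives of $h$ up to order 99 are $O(1)$. On the ball of radius $r=\rho^{1/24}/2$ in $\mathbb R^6$, the Taylor polynomial of $h$ of degree 98 therefore has root mean square $O(r^{-3}\rho^{17/4}+r^{99})$. Apply the equivalence of norms on polynomials to each component and sum the squares. This gives

$$|\partial^\alpha h(0,0)|\lesssim r^{-6}\rho^{17/4}+r^{96}\lesssim\rho^4,\qquad|\alpha|\le3 .$$

Write the real-linear map $\partial_\zeta g(u,0)$ as $[G_1(u)\ \ G_2(u)]$, with $G_1$ and $G_2$ acting on $\mathbb C^2$. Then

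$$H(u):=\partial_th(u,0)=G_1(u)(u_1I+\rho S_1)+G_2(u)(u_2I+\rho S_2),$$

and the derivatives of $H$ of order $0,1,2$ are $O(\rho^4)$ at $u=0$. From now on, all quantities are evaluated at $u=0$.

Put $W=\partial_2G_1$. The second derivatives of $H$ give

$$\partial_1G_1=O(\rho),\qquad\partial_2G_2=O(\rho),\qquad\partial_1G_2=-W+O(\rho).$$

The first derivatives $\partial_jH=G_j+\rho(\partial_jG_1S_1+\partial_jG_2S_2)$ then give

$$G_1=\rho WS_2+O(\rho^2),\qquad G_2=-\rho WS_1+O(\rho^2).$$

Finally,

$$H=\rho(G_1S_1+G_2S_2)=2\rho^2WS_2S_1+O(\rho^3).$$

Since $S_2S_1$ is unitary, we obtain $W=O(\rho)$, and hence $G_1,G_2=O(\rho^2)$. Also $g(0,0)=h(0,0)=O(\rho^4)$. Taylor's theorem now yields $|g(0,\zeta)|\lesssim\rho^4+\rho^2|\zeta|+|\zeta|^2$. ∎

By (3), $\sqrt{f_\rho(0,\zeta)}=\sqrt2\,\rho^3$ for $\zeta\in\mathcal N$ with $|\zeta|=\rho^2$. The gap between $\rho^3$ and $\rho^4$ drives all lower bounds below.

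### 4.2 From LMIs to factorizations

The next lemma combines the factorization theorem of Gouveia et al. (2013) with a rescaling in the spirit of Briët et al. (2015). We include the proof.

**Lemma 6 (Factorization).** *Given an $\varepsilon$-accurate LMI of size $s$, there are $n\le s+1$ and matrices $A(\ell),B(K)\in\mathbb S^n_+$ such that*

$$\operatorname{tr}\big(A(\ell)B(K)\big)=1-(1-\varepsilon)\ell(K),\qquad\operatorname{tr}A(\ell)\le n,\qquad\operatorname{tr}B(K)\le2$$

*for all kernels with $\|K\|\le1$ and all real-linear functionals $\ell$ of dual norm at most one. The map $A$ can be chosen semialgebraic.*

*Proof.* Restrict $(K,\nu)$ to the affine hull of the feasible set, and compress $\mathcal G$ to its range at a relative interior point. This leaves the feasible set unchanged and makes the LMI strictly feasible.

We have $\ell(K)\le1$ on the feasible set. Semidefinite duality therefore provides $A'\succeq0$ and $\mu\ge0$ such that $1-\ell(K)=\operatorname{tr}(A'\mathcal G(K,\nu))+\mu$ on the affine hull. The pair $(A',\mu)$ of least Euclidean norm depends semialgebraically on $\ell$. Set

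$$A(\ell)=\operatorname{diag}(A',\mu),\qquad B(K)=\operatorname{diag}\big(\mathcal G((1-\varepsilon)K,\nu),1\big),$$

with any feasible $\nu$. This gives the identity.

The matrices $A(\ell)$ are bounded, as one sees by pairing them with a strictly feasible point. Compress all matrices to the joint range of the $A(\ell)$. Let $A_0$ maximize the determinant over their closed convex hull. Replace $A$ by $A_0^{-1/2}AA_0^{-1/2}$ and $B$ by $A_0^{1/2}BA_0^{1/2}$. First-order optimality gives $\operatorname{tr}A(\ell)\le n$. Since $I$ now lies in the closed convex hull, $\operatorname{tr}B(K)\le2$. ∎

We now encode the translates of $f_\delta$ as kernels. Put $z_j=e^{i\theta_j}$, $x_j=\tan(\theta_j/2)$ and $w(x)=(1+x_1^2)(1+x_2^2)$. Let $Y\in\mathbb C^{4\times31}$ satisfy $YY^*=I$, and let $(a,b)\in[-2,2]^{10}\subset\mathbb R^2\times\mathbb C^4$. With $E=[Y\ \ {-b}]$ and $\kappa=1/600$, define

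$$K(z)=z_1z_2\Big(I-\frac{\kappa}{w(x)}E^*F_\delta(x-a)E\Big). \tag{4}$$

The entries of $F_\delta(x-a)$ are quadratic in $x$. For $p=0,1,2$, the function $x_j^p/(1+x_j^2)$ is a trigonometric polynomial of degree one in $\theta_j$. Thus (4) is a $3\times3$ kernel. Since $\|E\|^2\le33$ and $0\preceq F_\delta(x-a)\preceq18\,w(x)I$, it satisfies $\|K\|\le1$.

For $x\in[-1,1]^2$ and $\xi\in\mathbb C^{31}$, let $\hat\xi=(\xi,1)$ and consider the functional

$$\ell(K)=\operatorname{Re}\big(\bar z_1\bar z_2\,\hat\xi^*K(z)\hat\xi\big)/|\hat\xi|^2 .$$

Apply Lemma 6 and multiply $A(\ell)$ by $w(x)|\hat\xi|^2/(\kappa(1-\varepsilon))$. We obtain matrices in $\mathbb S^n_+$ with

$$\begin{gathered}\operatorname{tr}\big(A(x,\xi)B_{\delta,Y}(a,b)\big)=f_\delta(x-a,Y\xi-b)+O\big(\varepsilon(1+|\xi|^2)\big),\\ \operatorname{tr}A(x,\xi)\lesssim n(1+|\xi|^2),\qquad\operatorname{tr}B_{\delta,Y}(a,b)\le2.\end{gathered} \tag{5}$$

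Note that $A$ depends on neither $\delta$ nor $Y$.

### 4.3 Smoothing across channels

The main term in (5) depends on $\xi$ only through $Y\xi$. We may therefore average $A$ over the fibers of $Y$. For a random $Y$, this average is very smooth, by the classical smoothing property of Radon transforms. This is the only step that needs many channels.

**Lemma 7 (Channel smoothing).** *Assume (5) and let $D\ge1$ be an integer. There are a matrix $Y$, a set $\Xi\subset[-1,1]^2$ of area at least one, and a measurable map $\bar A:\Xi\times[-7,7]^8\to\mathbb S^n_+$ with the following properties. The matrix $\bar A(x,\zeta)$ is a polynomial of degree at most $D$ in $\zeta$, it satisfies $\|\bar A\|\lesssim n$, and*

$$\operatorname{tr}\big(\bar A(y)B_{\delta,Y}(y')\big)=f_\delta(y-y')+O(\varepsilon+nD^{-22}) \tag{6}$$

*for all $y=(x,\zeta)$ in its domain, all $y'\in[-2,2]^{10}$ and all $\delta$.*

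*Proof.* Let $\gamma_d(\xi)=\pi^{-d}e^{-|\xi|^2}$ on $\mathbb C^d$, and put $\Phi(x,\xi)=\gamma_{31}(\xi)A(x,\xi)$. Matrices are measured in the Frobenius norm, so that $\Phi(x,\cdot)$ has $L^1$ and $L^2$ norms $O(n)$. Define

$$R_Y(x,\zeta)=\int_{\ker Y}\Phi(x,Y^*\zeta+\chi)\,d\chi .$$

The quotient $R_Y(x,\zeta)/\gamma_4(\zeta)$ is a Gaussian average of $A(x,\xi)$ over $\{Y\xi=\zeta\}$. On $[-7,7]^8$ it is thus positive semidefinite, has trace $O(n)$, and satisfies (6) with error $O(\varepsilon)$.

The Fourier transforms in the second argument are related by $\widehat R_Y(x,\omega)=\widehat\Phi(x,Y^*\omega)$. Draw $Y$ from the unitarily invariant distribution. Then $Y^*\omega$ is uniform on the sphere of radius $|\omega|$ in $\mathbb R^{62}$. Polar coordinates in $\mathbb R^8$ and $\mathbb R^{62}$ give

$$\mathbb E_Y\int_{\mathbb R^8}|\omega|^{54}\,\|\widehat R_Y(x,\omega)\|_F^2\,d\omega=\mathrm{const}\cdot\int_{\mathbb R^{62}}\|\widehat\Phi(x,\cdot)\|_F^2\lesssim n^2 .$$

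In addition, $\|\widehat R_Y\|_F\lesssim n$ everywhere. By Fubini's theorem and Markov's inequality, there are $Y$ and $\Xi$ such that $R_Y(x,\cdot)$ has Sobolev norm $O(n)$ in $H^{27}(\mathbb R^8)$ for all $x\in\Xi$.

Since $27>22+8/2$, the function $R_Y(x,\cdot)$ has a $C^{22}$ representative. By continuity, this representative keeps the properties stated above. Jackson's theorem provides a linear operator that approximates $C^{22}$ functions on a cube by polynomials of degree $D$, with uniform error $O(D^{-22})$ times the $C^{22}$ norm.

Apply this operator to each entry of $R_Y/\gamma_4$. Summing squares, the Frobenius error is $O(nD^{-22})$. Add a multiple $O(nD^{-22})$ of $I$ to restore semidefiniteness, and call the result $\bar A$. Since $\operatorname{tr}B_{\delta,Y}\le2$, equation (6) follows. ∎

### 4.4 Regularity of low-degree algebraic functions

The matrix $\bar A$ may still be arbitrarily rough in the frequency $x$. We will avoid differentiating it and instead differentiate a Cholesky factor. The following bound does not depend on the coefficients of the polynomials involved, so it applies however ill-conditioned the factorized matrix is.

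We use a theorem of Wongkew (1993). Within a fixed ball of $\mathbb R^d$, the points at distance at most $r$ from the real zero set of a nonzero polynomial of degree at most $N$ have volume at most $C\sum_{j=1}^d(Nr)^j$. The constant $C$ depends only on $d$ and the ball.

**Lemma 8 (Regularity at most points).** *Let $p,q$ be real polynomials of degree at most $N\ge1$. Suppose that $q>0$ and $|\phi|\le1$ on $[-2,2]^{10}$, where $\phi=p/\sqrt q$. Let $\lambda\ge N$. For all $y\in[-1,1]^{10}$ outside a set of volume $O(N/\lambda)$, we have*

$$|\partial^\alpha\phi(y')|\le\lambda^{|\alpha|}\qquad\text{whenever }|y'-y|\le1/\lambda,\ |\alpha|\le99 .$$

*Proof.* We can write $\partial^\alpha\phi=p_\alpha q^{-|\alpha|-1/2}$ with $\deg p_\alpha\lesssim N$. Let $Z\subset[-2,2]^{10}$ be the set where $|\partial^\alpha\phi|>\lambda^{|\alpha|}$ for some $|\alpha|\le99$.

At a point of $Z$, take a violating $\alpha$ of least order. Since $|\phi|\le1$, we have $\alpha\ne0$. Hence there are $\beta$ and $j$ with

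$$|\partial^\beta\phi|\le\lambda^{|\beta|},\qquad|\partial_j\partial^\beta\phi|>\lambda^{|\beta|+1}.$$

On a line parallel to the $j$-th axis, $\partial^\beta\phi$ has $O(N)$ intervals of monotonicity. On each of them, both inequalities hold on a set of length at most $2/\lambda$. Thus $Z$ has volume $O(N/\lambda)$.

Now let $y\notin Z$, and suppose that the ball of radius $1/\lambda$ around $y$ meets $Z$. One of the polynomials $p_\alpha^2-\lambda^{2|\alpha|}q^{2|\alpha|+1}$ is then nonpositive at $y$ and positive somewhere in the ball. It is therefore nonzero and vanishes in the ball. By Wongkew's theorem, these points $y$ also have volume $O(N/\lambda)$. ∎

### 4.5 Proof of the lower bound in Theorem 3

Let $m=\lceil\varepsilon^{-1/700}\rceil$, and suppose that there is an $\varepsilon$-accurate LMI of size $s<m$. Then $n\le m$. We derive a contradiction when $m$ exceeds an absolute constant. Set

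$$D=m^{31},\qquad\lambda=m^{35},\qquad\rho=m^{-72},\qquad\delta=\rho/\lambda,\qquad\eta=m^{-681}.$$

Apply Lemma 7 and write $B=B_{\delta,Y}$. The error in (6) is $O(\eta)$.

*Step 1: a polynomial Gramian.* For $y'=(a,b)\in[-2,2]^{10}$, define

$$Q(y')=I+\frac1\eta\int_\Xi\int_{|t|\le1}\bar A\big(x,\ b+V_\delta(x-a)t\big)\,dt\,dx. \tag{7}$$

The second argument of $\bar A$ lies in $[-7,7]^8$ because $\|V_\delta(x-a)\|<5$. It is affine in $(a,b)$, while the first argument does not involve $(a,b)$. Hence $Q\succeq I$ is a polynomial of degree at most $D$ in all ten variables, despite the roughness of $\bar A$ in $x$.

By (2) and (6), the trace of the integrand against $B(y')$ is $O(\eta)$. Therefore $\operatorname{tr}(Q(y')B(y'))\lesssim1$, which implies

$$B(y')\preceq O(1)\,Q(y')^{-1}. \tag{8}$$

*Step 2: the Cholesky factor.* Write $Q^{-1}=LL^\top$, where $L$ is upper triangular with positive diagonal. Its columns arise from Gram–Schmidt orthonormalization of the standard basis with respect to $Q$. By Cramer's rule, the entries of the $j$-th column have the form $p/\sqrt{\Delta_{j-1}\Delta_j}$. Here $\Delta_j$ is the $j$-th leading principal minor of $Q$, $\Delta_0=1$, and $p$ is a polynomial of degree at most $nD$. These entries are bounded by one because $Q\succeq I$.

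Apply Lemma 8 with $N=2mD$ to all $n^2$ entries. For $y\in[-1,1]^{10}$ outside a set of volume $O(m^3D/\lambda)=O(1/m)$, we get

$$\|\partial^\alpha L(y')\|_F\le m\lambda^{|\alpha|}\qquad\text{for }|y'-y|\le1/\lambda,\ |\alpha|\le99. \tag{9}$$

Moreover, (6) and (8) show that

$$f_\delta(y-y')\lesssim\|\bar A(y)^{1/2}L(y')\|_F^2+\eta. \tag{10}$$

*Step 3: smallness on the zero set.* By (7), for every $y'=(a,b)$,

$$\int_\Xi\int_{|t|\le1}\big\|\bar A(x,b+V_\delta(x-a)t)^{1/2}L(y')\big\|_F^2\,dt\,dx=\eta\operatorname{tr}\big((Q-I)Q^{-1}\big)\le m\eta .$$

Integrate over $y'\in[-2,2]^{10}$. For fixed $(x,t)$, substitute $u=x-a$ and $\zeta=b+V_\delta(u)t$. This substitution preserves volume, and its image contains $\{|u|\le1/2\}\times[-1,1]^8$. It follows that

$$J(y)=\int_{|u|\le1/2}\int_{|t|\le1}\big\|\bar A(y)^{1/2}L\big(y-(u,V_\delta(u)t)\big)\big\|_F^2\,dt\,du$$

has integral $O(m\eta)$ over $y\in\Xi\times[-1,1]^8$. This set has volume at least $2^8$. By Markov's inequality, for large $m$ we can fix a point $y$ in it that satisfies both (9) and $J(y)\lesssim m\eta$.

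*Step 4: the contradiction.* For $v$ in the unit ball of $\mathbb R^2\times\mathbb C^4$, let

$$g(v)=m^{-3/2}\,\bar A(y)^{1/2}L(y-v/\lambda),$$

with values measured in the Frobenius norm. By (9) and $\|\bar A\|\lesssim m$, its derivatives up to order 99 are $O(1)$.

Since $V_\rho(u)/\lambda=V_\delta(u/\lambda)$, the function $h$ of Lemma 5 satisfies

$$\iint|h|^2\le m^{-3}\lambda^2J(y)\lesssim m^{-613}\le\rho^{17/2}.$$

Choose $\zeta\in\mathcal N$ with $|\zeta|=\rho^2$. Lemma 5 gives $|g(0,\zeta)|\lesssim\rho^4$. Inserting $y'=y-(0,\zeta)/\lambda$ into (10) and using (3), we obtain

$$2m^{-572}=\frac{2\rho^6}{\lambda^4}=f_\delta(0,\zeta/\lambda)\lesssim m^3\rho^8+\eta\lesssim m^{-573}.$$

This is false for large $m$. Hence $s\ge m\ge\varepsilon^{-1/700}$ for all sufficiently small $\varepsilon$. ∎

## 5 Layers with Few Channels

In two situations the certificate is smooth from the outset, and Lemma 5 applies without channel smoothing. The first is the exact case, where we can follow Scheiderer's selection argument.

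**Corollary 9.** *If $k_1,k_2\ge3$ and $c,c_-\ge10$, there is no exact LMI of any size.*

*Proof.* Suppose that there is one. Repeat Section 4.2 with five complex channels, $Y=I_4$ and $\varepsilon=0$. This gives $\operatorname{tr}(A(y)B_\delta(y'))=f_\delta(y-y')$ with $\operatorname{tr}B_\delta\le2$.

The map $A^{1/2}$ is semialgebraic. It is therefore $C^{99}$ on some closed ball in $[-1,1]^{10}$, with center $y_0$ and radius $r$. Put

$$g(v)=A(y_0+rv)^{1/2}B_{r\rho}(y_0)^{1/2}.$$

Its derivatives are bounded independently of $\rho$, and $|g|^2=r^4f_\rho$. By (2), we have $h=0$. Lemma 5 and (3) then give $2r^4\rho^6\le C\rho^8$ with $C$ independent of $\rho$. This fails as $\rho\to0$. ∎

The second is the sum-of-squares hierarchy. A *certificate of degree $N$* is an identity $I-K^*K=G^*G$ on $\mathbb T^2$, where $G$ is a matrix polynomial of degree at most $N$ in each variable, with any number of rows.

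**Corollary 10.** *There is $\gamma>0$ such that, for every $N\ge1$, some real $3\times3$ kernel with $c=c_-=8$ and $\|K\|\le1-\gamma/N^2$ has no certificate of degree $N$.*

*Proof.* Fix a small $\rho$, and put $\delta=\rho/N$ and $\varepsilon=\rho^{17/2}/N^2$. Consider the realification of

$$K=(1-\varepsilon)z_1z_2(I-H),\qquad H=\kappa F_\delta(x)/w(x).$$

A certificate for the realification restricts to a certificate $G$ for $K$. Since $0\preceq H\preceq I$, it satisfies

$$H\preceq G^*G\preceq2(H+\varepsilon I).$$

In particular, $\|G\|\lesssim|\theta|+1/N$ as a function of $\theta\in\mathbb R^2$.

Let $\psi$ be a Schwartz function whose Fourier transform equals one on $[-1,1]^2$. Then $G$ equals its convolution with $N^2\psi(N\cdot)$. Differentiating this identity gives $\|\partial^\alpha G\|\lesssim N^{|\alpha|-1}$ for $|\theta|\le2/N$ and $|\alpha|\le99$.

Set $g(u,\zeta)=NG\zeta$, with $G$ evaluated at $x=u/N$. The derivatives of $g$ up to order 99 are $O(1)$ on the unit ball, and

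$$f_\rho\lesssim|g|^2\lesssim f_\rho+\rho^{17/2}.$$

By (2), Lemma 5 applies, and together with (3) it yields $\rho^6\lesssim\rho^8$. This is false for a sufficiently small absolute constant $\rho$. Take $\gamma=\rho^{17/2}$. ∎

This lower bound has the same order as the $O(N^{-2})$ convergence guarantees known for such hierarchies (Fang and Fawzi, 2021; Bach and Rudi, 2023).

## 6 Conclusion

The Lipschitz-bounded 1-D kernels form the feasible set of one small LMI. We have shown that for a standard 2-D layer, every LMI description has size exponential in the number of accurate digits. Frequency gridding is therefore optimal up to the exponent, and no choice of realization, storage function or auxiliary variables changes this.

The result has three limits. First, we have not optimized the exponent $1/700$, and the true growth lies somewhere between this exponent and $1/2$. Second, our polynomial bound for arbitrary LMIs needs many channels, and we do not know whether it holds for single-channel kernels. Third, it concerns conditions that are jointly affine in the kernel and the auxiliary variables. It does not cover bilinear conditions or parameterizations that enforce no such LMI. Any exact parameterization of these 2-D layers must be of that more general kind.
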